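\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}

\title{Mean-Field Bayesian Neural Networks vs.\ Mixture Density Networks: Sharp Rates and a Limit Law under Redundant Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy a Bayesian Neural Network (BNN) loses through mean-field variational inference when its $d$ inputs span only $k\ge2$ dimensions. The data are $N$ draws from a conditional Gaussian mixture with $s$-H\"older parameters. A Mixture Density Network (MDN) and the exact posterior both attain the minimax Kullback--Leibler (KL) rate $N^{-2s/(2s+k)}$ up to logarithms, for every $d$. With Gaussian priors, the worst-case rate of the mean-field optimum is, up to logarithms,
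\[
N^{-2s/(2s+k)}+\min(d,\sqrt N)/N .
\]
The lower bound allows arbitrary hidden layers, subject to one condition on the last width and the prior output variance. When $d\gg\sqrt N$, the subspace is spread over the coordinates and the target is smooth enough, we also identify the optimum. Its KL divergence from the posterior is $(1+o(1))\sqrt N\,\tr G^{1/2}$, where $G$ is an averaged Fisher information of the response about the input. A network drawn from it behaves like the true model evaluated at an input with a Gaussian linear distortion of size $N^{-1/4}$. This limit does not depend on depth or width, and the uncertainty it reports does not respond to the local density of the data.
\end{abstract}

\section{Introduction}\label{intro}

A neural network can express uncertainty through its weights or through its output. Bayesian Neural Networks (BNNs) take the first route. Their posterior is usually replaced by the product distribution that maximizes the evidence lower bound (ELBO) \citep{hinton,blundell}. Mixture Density Networks (MDNs) take the second route and fit a conditional mixture by maximum likelihood \citep{bishop94}.

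\citet{ghosh} compare the two on conditional Gaussian mixtures with H\"older parameters. They argue that variational inference slows convergence in Kullback--Leibler (KL) divergence, that larger models do not remove the bias, and that the resulting predictions are over-smoothed and their uncertainty inflated. Their theory consists of two upper bounds, which cannot order two procedures. Other work points in the opposite direction. In fixed input dimension, variational posteriors of deep networks attain nearly minimax rates \citep{cherief,bai,ohn} and adapt to intrinsic dimension \citep{castillo}. Mean-field networks with one hidden layer have limited expressiveness, but deeper ones can approximate any continuous mean and variance functions \citep{foong}, and \citet{farquhar} argue that depth can replace posterior correlations.

The closest negative results concern linear models or infinite width. \citet{coker} show that, for a fixed dataset and odd activations, the mean-field optimum returns to the prior as the width diverges; see \citet{izhang} for tempered linear networks. That failure is avoided by choosing a narrower network. \citet{odgers} show that mean-field inference in conjugate linear regression overestimates the predictive variance near the data, especially when the inputs concentrate near a subspace. We study the same geometry. In a linear model the variational mean is exact. A deep network can instead amplify its first layer and decode the result nonlinearly, so the question is how much the best such strategy recovers.

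We answer this question with the mixture output shared by all procedures, so that only the method of inference differs. There are three contributions. (i) \emph{A sharp rate.} Mean-field inference adds $\min(d,\sqrt N)/N$ to the worst-case KL risk, whereas the MDN and the exact posterior do not feel the ambient dimension $d$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). (ii) \emph{A limit law.} For $d\gg\sqrt N$ we find the leading constant of the variational gap, the learned first layer, and the Gaussian fluctuations of a sampled network (Theorem~\ref{thm:limit}). The variational Bernstein--von Mises theorem of \citet{wang} treats regular parametric models at scale $N^{-1/2}$. Here the model is a deep nonlinear network and the scale is $N^{-1/4}$. (iii) \emph{A fixed example.} A single ReLU unit already separates the procedures by a power of $N$ (Theorem~\ref{thm:kink}).

Section~\ref{prelim} fixes notation. Sections~\ref{bnn} and~\ref{mdn} describe the procedures. Section~\ref{theory} contains the results, Section~\ref{discuss} discusses their scope, and the appendix proves the lemmas.

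\section{Preliminaries}\label{prelim}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\Hel(P,Q)=\|\sqrt p-\sqrt q\|_2$. Total variation is at most $\Hel$, and $\Hel^2\le\KL$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hel}
|\E_P\psi-\E_Q\psi|\le \Hel(P,Q)\,\big(2\E_P\psi^2+2\E_Q\psi^2\big)^{1/2}.
\end{equation}
The data $\mathcal D=\{(X_i,Y_i)\}_{i=1}^N$ are i.i.d.\ in $\R^d\times\R$, with conditional density $f^*(y\mid x)$. The risk of a conditional density $p$ and its empirical counterpart are
\[
r(p)=\E_X\KL\big(f^*(\cdot\mid X)\,\|\,p(\cdot\mid X)\big),\qquad
\cL_N(p)=\sum_{i=1}^N\log\frac{f^*(Y_i\mid X_i)}{p(Y_i\mid X_i)} .
\]
Positive constants $c,C$ may change between occurrences. They depend on the fixed parameters of the assumptions, but not on $N$, $d$, the input subspace, or the size of the network. Throughout, $N$ exceeds such a constant, and maximizers are chosen measurably.

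\section{Limitations of Mean-Field Bayesian Neural Networks}\label{bnn}

Let $p_w(y\mid x)$ be a network model with parameters $w=(W,\theta)$. The input enters only through $Wx$, and $\theta$ collects all other weights and all biases. For a prior $\pi$ and a distribution $q$ of $w$, put
\[
p_q=\E_q\,p_w,\qquad R(q)=\E_q\, r(p_w),\qquad \cK(q)=\KL(q\|\pi),\qquad F(q)=\E_q\cL_N(p_w)+\cK(q).
\]
By convexity, $r(p_q)\le R(q)$. The free energy $F$ is the negative ELBO up to a term free of $q$. The posterior $\pi_N$ minimizes $F$ over all distributions, and
\begin{equation}\label{eq:gap}
\KL(q\|\pi_N)=F(q)-F(\pi_N).
\end{equation}
If $q$ does not depend on the data, then $\E F(q)=NR(q)+\cK(q)$.

A heuristic example shows what to expect. Let $x=zu$ with $u=(1,\dots,1)/\sqrt d$, and consider one neuron whose weight vector $W_1$ has a standard normal prior. The posterior can shrink the variance of $W_1\cdot u$ at logarithmic cost. A product distribution must shrink about $d$ variances to do so. Its alternative is to keep the prior noise, raise the mean of $W_1\cdot u$ to $a$ at cost $a^2/2$, and divide by $a$ in the next layer. This leaves input noise of size $1/a$, which acts as a gradient penalty \citep{bishop95} of order $N/a^2$. The cheaper option costs about $\min(d,\sqrt N)$. The main task is to prove that the later layers can do no better.

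\section{Mixture Density Networks}\label{mdn}

Fix $K\ge1$, $0<\sigma_{\min}\le\sigma_{\max}$ and $B\ge\max(2,\sigma_{\max})$. For $o=(\gamma,\mu,\sigma)$ in the box $\cO=[-B,B]^{2K}\times[\sigma_{\min},\sigma_{\max}]^K$, let
\[
p_o(y)=\sum_{j=1}^K\frac{e^{\gamma_j}}{\sum_l e^{\gamma_l}}\;\mathcal N(y\mid\mu_j,\sigma_j^2).
\]
These densities have uniformly Gaussian tails, and the derivatives of $\log p_o(y)$ in $o$ are bounded by polynomials in $y$. With $I_o$ the Fisher information matrix, differentiation gives, uniformly over $o,o'\in\cO$,
\begin{align}
|\log p_o(y)-\log p_{o'}(y)|&\le C(1+y^2)\,|o-o'|,\label{eq:lip}\\
\KL(p_o\|p_{o'})&=\tfrac12(o'-o)^\top I_o\,(o'-o)+O(|o-o'|^3)\le C|o-o'|^2.\label{eq:quad}
\end{align}
Given a network $g_w:\R^d\to\R^{3K}$, let $\bar g_w$ be its projection onto $\cO$ and set $p_w(y\mid x)=p_{\bar g_w(x)}(y)$. The \emph{MDN estimator} $\hat w$ maximizes the likelihood over $|w|\le N^2$. Placing a prior on the same model gives a BNN with a mixture output. The case $K=1$, $\sigma_{\min}=\sigma_{\max}$ is Gaussian regression with a truncated mean.

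\section{Theoretical results}\label{theory}

\paragraph{Assumptions.}
\begin{itemize}
\item[(A1)] (\textbf{Inputs}). $X=UZ$, where $U\in\R^{d\times k}$ has orthonormal columns, $|Z|\le1$, and $k\ge2$ is fixed. The procedures do not use $U$.
\item[(A2)] (\textbf{Truth}). $f^*(y\mid Uz)=p_{o^*(z)}(y)$, where each coordinate of $o^*:[-1,1]^k\to\cO$ is $s$-H\"older. That is, its derivatives of order less than $s$ are bounded by $B$, and those of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $B$.
\item[(A3)] (\textbf{Network and prior}). $g_w$ is fully connected, with $L\ge4$ hidden layers of width $m\ge2k$, $mL\le N$, and activation $\rho(t)=\max(t,\nu t)$ for a fixed $\nu\in[0,1)$. All parameters have independent $\mathcal N(0,1)$ priors, except that for $\nu=0$ the first-layer biases have variance $N$. Some network with this activation, $L-3$ hidden layers, width at most $m$, and parameters bounded by a fixed $C_0$ is within $\delta_N$ of $o^*$ on $[-1,1]^k$. We write
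\[
\cE_N=N\delta_N^2+(mL\log N)^2 .
\]
\item[(A4)] (\textbf{Variational family}). $\hat q$ minimizes $F$ over a family that contains all Gaussian product distributions. Under each member of the family, the entries of $W$ are mutually independent and $W$ is independent of $\theta$. The factors need not be Gaussian, and the coordinates of $\theta$ may be dependent.
\item[(A5)] (\textbf{Asymptotic regime}). The function $o^*$ and the law of $Z$ do not depend on $N$, and $s\ge1$. The variable $Z$ takes values in an open set $\Omega$, on which it has a continuous positive density. The rows $U_l$ of $U$ and the network satisfy
\[
\kappa:=\max_{l\le d}|U_l|^2=o(N^{-1/2}),\qquad \cE_N=o(\sqrt N).
\]
\end{itemize}
For an evenly spread subspace $\kappa$ is of order $1/d$, so the condition on $\kappa$ reads $d\gg\sqrt N$.

For a distribution $q$, write
\[
\bar W=\E_qW,\qquad M=\bar WU,\qquad \Xi=(W-\bar W)U .
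\]
Under (A5), $o^*$ is Lipschitz, so the score $\dot\ell(z,y)=\nabla_z\log p_{o^*(z)}(y)$ exists almost everywhere. Define
\[
I(z)=\E\big[\dot\ell\,\dot\ell^{\top}\mid Z=z\big],\qquad G=\E\big[\,|Z|^2I(Z)\big].
\]
If $G$ is singular, $G^{-1/2}$ denotes the pseudo-inverse of $G^{1/2}$.

Five lemmas precede the theorems.

\begin{lemma}[Approximation]\label{lem:approx}
Under (A2), one can choose $m\asymp N^{k/(4s+2k)}$ and $L\asymp\log N$, independently of $o^*$, so that (A3) holds with $\cE_N\le CN^{k/(2s+k)}\log^4N$. In particular $\cE_N=o(\sqrt N)$ if $s>k/2$.
\end{lemma}
\begin{proof}See Section~\ref{pf:approx}.\end{proof}

\begin{lemma}[Free energy controls risk and complexity]\label{lem:energy}
Assume (A1)--(A3) and fix $\eta\in(0,1)$. There is a random variable $\zeta\ge0$ with $\E\zeta\le C_\eta\cE_N$ such that, for all $|w|\le N^2$ and all $q$,
\[
\cL_N(p_w)\ge(1-\eta)Nr(p_w)-\zeta,\qquad F(q)\ge(1-\eta)\{NR(q)+\cK(q)\}-\zeta .
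\]
If $X$ takes only two values, both inequalities hold for an arbitrary map $g_w$, all $w$, and any prior, with $\E\zeta\le C_\eta\log^2N$.
\end{lemma}
\begin{proof}See Section~\ref{pf:energy}.\end{proof}

\begin{lemma}[Trial distributions]\label{lem:trial}
Assume (A1)--(A3). Let $\bar s=\min(s,1)$ and $N^{-1/\bar s}\le\epsilon\le N^{-1/4}$. Fix a positive definite $k\times k$ matrix $Q$. Let $Z^\epsilon$ be the projection of $Z+\epsilon|Z|Q^{-1}\xi$ onto $[-1,1]^k$, where $\xi\sim\mathcal N(0,I_k)$ is independent of $Z$. In each case below there is a nonrandom Gaussian $q$ such that, for $w\sim q$ independent of $Z$ and suitably coupled with $\xi$,
\[
\E|\bar g_w(X)-o^*(Z^\epsilon)|^2\le C\cE_N/N .
\]
\begin{enumerate}
\item[(i)] $\cK(q)\le C\cE_N$.
\item[(ii)] $q$ is a product, and $\cK(q)\le Cd\log N+C\cE_N$.
\item[(iii)] $q$ is a product, and $\cK(q)\le\tr(Q^2)/(2\epsilon^2)+C\cE_N$, provided $\epsilon\ge N^{-1/2}$.
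\end{enumerate}
Here $C$ may depend on $Q$. There is also a $w_0$ with $|w_0|\le N^2$ and $r(p_{w_0})\le C\delta_N^2$.
\end{lemma}
\begin{proof}See Section~\ref{pf:trial}.\end{proof}

\begin{lemma}[A factorized first layer keeps its prior noise]\label{lem:noise}
Suppose the entries of $W$ are i.i.d.\ $\mathcal N(0,1)$ under $\pi$ and independent under $q$, with $\cK(q)<\infty$. Let $\Xi_0$ be a matrix of i.i.d.\ $\mathcal N(0,1)$ entries with the shape of $\Xi$, and let $\kappa=\max_l|U_l|^2$. Then
\[
|M|^2\le|\bar W|^2\le2\cK(q),\qquad \KL\big(\mathrm{law}(\Xi)\,\|\,\mathrm{law}(\Xi_0)\big)\le\kappa\,\cK(q).
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:noise}.\end{proof}

\begin{lemma}[Rigidity of nearly optimal distributions]\label{lem:rigid}
Assume (A1)--(A5). Let $q_N$ be nonrandom members of the variational families with
\[
\limsup_{N\to\infty}N^{-1/2}\{NR(q_N)+\cK(q_N)\}\le\tr G^{1/2}.
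\]
Then statements (b)--(d) of Theorem~\ref{thm:limit} hold with $q_N$ in place of $\hat q$. The same is true along any subsequence.
\end{lemma}
\begin{proof}See Section~\ref{pf:rigid}.\end{proof}

\begin{theorem}\label{thm:upper}
(Upper bounds) Under (A1)--(A4),
\[
\E\, r(p_{\hat w})+\E R(\pi_N)\le \frac{C\cE_N}{N},\qquad
\E R(\hat q)\le C\,\frac{\cE_N+\min\{d\log N,\;N^{1/(1+\bar s)}\}}{N}.
\]
For the architecture of Lemma~\ref{lem:approx}, the MDN and the exact posterior predictive therefore have expected risk at most $CN^{-2s/(2s+k)}\log^4N$, and
\[
\E\, r(p_{\hat q})\le CN^{-2s/(2s+k)}\log^4N+C\min(d\log N,\sqrt N)/N .
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:energy} with $\eta=1/2$. For the MDN, $\cL_N(p_{\hat w})\le\cL_N(p_{w_0})$, and the right side has mean at most $C\cE_N$.

Take $Q=I_k$ in Lemma~\ref{lem:trial}. By \eqref{eq:quad} and (A2), each trial distribution satisfies $NR(q)\le C(N\epsilon^{2\bar s}+\cE_N)$. Compare $F(\pi_N)$ with case (i) at $\epsilon=N^{-1/\bar s}$. Compare $F(\hat q)$ with case (ii) at the same $\epsilon$, and with case (iii) at $\epsilon=N^{-1/(2+2\bar s)}$. Taking expectations proves the first display. For the second, note that $N^{1/(1+s)}\le N^{k/(2s+k)}$ since $k\ge2$.
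\end{proof}

The lower bound does not use (A3). Call
\[
g_w(x)=A\,\phi(Wx;\vartheta)+b
\]
a \emph{general network} if $W$ has any number of rows, $\phi$ is any measurable map into $\R^m$, and $W,\vartheta,A,b$ have independent $\mathcal N(0,1)$ entries under the prior. Other prior scales for $W,\vartheta,A$ can be absorbed into $\phi$. Let $v=1+\sup_{|x|\le1}\E_\pi|\phi(Wx;\vartheta)|^2$, the largest prior variance of an output.

\begin{theorem}\label{thm:lower}
(Lower bounds) Let $D=\min(d,\sqrt N)$. There is a constant $c>0$ for which the following hold for every general network. The suprema are over all distributions satisfying (A1)--(A2).
\begin{enumerate}
\item[(a)] With the mixture output, under (A4), if $m\log(Nv)\le cD$ then
\[
\sup\E\, r(p_{\hat q})\ge c\big\{N^{-2s/(2s+k)}+D/N\big\}.
\]
\item[(b)] Let $g_w$ be scalar and $p_w(\cdot\mid x)=\mathcal N(g_w(x),\sigma^2)$, with $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and no truncation. Let $\hat q$ minimize $F$ over Gaussian product distributions. The same bound holds whenever
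\[
\Lambda:=\frac{m+1}{2}\log\Big(1+\frac{Nv}{(m+1)\sigma^2}\Big)\le\min(d/50,\;N^{3/2}).
\]
In particular, it holds at every width and depth if $v\le\sigma^2\sqrt N$ and $d\ge25Nv/\sigma^2$.
\end{enumerate}
In both parts the term $D/N$ is forced by a linear regression with correctly specified Gaussian noise.
\end{theorem}

\begin{proof}
Fix $\sigma\in[\sigma_{\min},\sigma_{\max}]$. The class contains Gaussian regression with an $s$-H\"older mean bounded by $B$. That mean is a Lipschitz function of $\mathbb P(Y>0\mid X)$. By Pinsker's inequality, any predictive density therefore yields an estimator of the mean with squared $L^2$ error at most $C$ times its risk. The term $N^{-2s/(2s+k)}$ follows from the minimax lower bound of that order for H\"older regression in $k$ variables \citep{stone}.

For the second term, let $u_1$ be the unit vector that is constant on the first $\lceil d/2\rceil$ coordinates and zero elsewhere. Let $u_2$ be the analogous vector on the remaining coordinates. For a small constant $\eta$, put
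\[
h=\eta\sqrt{D/N},\qquad x_\pm=\tfrac12u_1\pm hu_2,\qquad X_i=x_{\omega_i},\qquad Y_i=h\omega_i+\varepsilon_i,
\]
with uniform signs $\omega_i$ and independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. The regression function is $z\mapsto z_2$. Constants $C$ below do not depend on $\eta$.

The true probabilities of $\{Y>0\}$ at $x_+$ and $x_-$ differ by at least $h/C$. By Pinsker's inequality, it suffices to show that with probability bounded away from zero,
\begin{equation}\label{eq:goal}
\big|p_{\hat q}(Y>0\mid x_+)-p_{\hat q}(Y>0\mid x_-)\big|\le C\eta h .
\end{equation}
Let $P_\pm$ be the law of $(Wx_\pm,\theta)$ under $\hat q$, where $\theta=(\vartheta,A,b)$.

(a) We may assume $D\ge\log^3N$, since otherwise the first term dominates. Let $o_0\in\cO$ represent $\mathcal N(0,\sigma^2)$. Let $q_0$ keep $W$ and $\vartheta$ at the prior, and give $(A,b)$ independent Gaussian entries with mean $(0,o_0)$ and variance $1/(Nv)$. By \eqref{eq:quad},
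\[
\E F(q_0)\le C\{Nh^2+m\log(Nv)\}\le C\eta^2D
\]
if $c\le\eta^2$. The two-point case of Lemma~\ref{lem:energy} and Markov's inequality give, with probability at least $1/2$,
\[
R(\hat q)\le Ch^2,\qquad \cK(\hat q)\le C\eta^2D .
\]
Apply Lemma~\ref{lem:noise} to the matrix $(u_1,u_2)$, for which $\kappa\le3/d$. The law of $Wx_\pm$ is within Hellinger distance $C\eta$ of $\mathcal N(\bar Wx_\pm,(\tfrac14+h^2)I)$. These two Gaussians are at Hellinger distance at most $Ch|\bar W|\le C\eta^2D/\sqrt N\le C\eta$. Since $\theta$ is independent of $W$, we get $\Hel(P_+,P_-)\le C\eta$.

Let $\psi(Wx,\theta)=p_w(Y>0\mid x)-\tfrac12$. Pinsker's inequality gives $\E_{P_\pm}\psi^2\le C\{R(\hat q)+h^2\}\le Ch^2$. Now \eqref{eq:hel} proves \eqref{eq:goal}.

(b) Let $N_\pm$ count the signs and let $\bar\omega=(N_+-N_-)/N$. We work on the event
\[
|\bar\omega|\le2/\sqrt N,\qquad \Big|\sum_{i:\,\omega_i=\pm1}\varepsilon_i\Big|\le\eta\sqrt N\quad\text{for both signs}.
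\]
Its probability is at least a positive constant depending on $\eta$. On it, $N_\pm\ge N/4$, $|\sum Y_i|\le4\eta\sqrt N$, $|\sum\omega_iY_i|\le3Nh$, and both group averages of $Y$ are at most $5h$ in absolute value. Up to a term free of $q$, the objective is
\[
\tilde F(q)=\frac1{2\sigma^2}\sum_i\E_q\big[g_w(X_i)^2-2Y_i\,g_w(X_i)\big]+\cK(q).
\]

\emph{Step 1: the first-layer noise persists.} Start from the prior and divide the variances of $(A,b)$ by $1+Nv/((m+1)\sigma^2)$. This gives $\tilde F\le\Lambda$. For any $q$, completing the square in each group shows that the first term of $\tilde F(q)$ is at least $-CNh^2$. Hence, for small $\eta$,
\[
\cK(\hat q)\le\Lambda+C\eta^2D\le\min(d/25,\;2N^{3/2}).
\]
In any row of $W$, let $\tau$ be the average variational variance on the support of $u_1$. Convexity gives $\cK(\hat q)\ge(d/4)(\tau-1-\log\tau)$, which forces $\tau\ge1/2$. As $u_1$ and $u_2$ have disjoint supports, $Wx_+$ and $Wx_-$ have the same diagonal covariance, and it is at least $I/8$. Their means are $\alpha/2\pm h\beta$, where $\alpha=\bar Wu_1$ and $\beta=\bar Wu_2$. Thus
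\begin{equation}\label{eq:beta}
\Hel(P_+,P_-)\le Ch|\beta| .
\end{equation}

\emph{Step 2: two competitors.} Put $\hat g=(\E_{\hat q}A)\phi+\E_{\hat q}b$ and
\[
g_\pm=\E_{P_\pm}\hat g,\qquad S=\sum_\pm\frac{N_\pm}N\E_{P_\pm}\hat g^2,\qquad t_\pm=\E_{P_\pm}(g_w-\hat g)^2 .
\]
The first term of $\tilde F(\hat q)$ equals $(NS+\sum_\pm N_\pm t_\pm-2\sum_iY_ig_{\omega_i})/(2\sigma^2)$.

Obtain $q^\pm$ from $\hat q$ by setting the mean of $(A,b)$ to zero and replacing $\bar W$ with $(\alpha\pm2h\beta)u_1^\top$. Under $q^\pm$, the vector $Wx$ has at \emph{both} inputs the law that $Wx_\pm$ has under $\hat q$. The first term of $\tilde F(q^\pm)$ is therefore $Nt_\pm/(2\sigma^2)$. In the inequality $\tilde F(\hat q)\le\sum_\pm(N_\pm/N)\tilde F(q^\pm)$, the terms $t_\pm$ cancel, and so do all contributions of the variances and of $\vartheta$ to $\cK$. Using $|\bar W|^2\ge|\alpha|^2+|\beta|^2$, we are left with
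\begin{equation}\label{eq:compare}
\frac{NS}{2\sigma^2}+\frac{1-4h^2}{2}|\beta|^2\le\frac1{\sigma^2}\sum_iY_ig_{\omega_i}+2h\bar\omega\,\alpha\cdot\beta .
\end{equation}

\emph{Step 3: conclusion.} We have $|g_\pm|\le2\sqrt S$. By \eqref{eq:hel} and \eqref{eq:beta}, $|g_+-g_-|\le Ch|\beta|\sqrt S$. Since $\sqrt Nh^2\le\eta^2$,
\[
\sum_iY_ig_{\omega_i}=\frac{g_++g_-}2\sum_iY_i+\frac{g_+-g_-}2\sum_i\omega_iY_i\le C\eta\sqrt{NS}\,(1+|\beta|).
\]
Also $|\alpha|\le2N^{3/4}$ and $h\le\eta N^{-1/4}$, so $h|\bar\omega||\alpha|\le4\eta$. Then \eqref{eq:compare} gives
\[
NS+|\beta|^2\le C\eta\big(\sqrt{NS}+\sqrt{NS}\,|\beta|+|\beta|\big).
\]
For small $\eta$ this implies $|\beta|\le C\eta$, and \eqref{eq:beta} proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:limit}
(Limit law of the mean-field optimum) Under (A1)--(A5), the following limits hold in probability, with $\bar W,M,\Xi$ computed from $\hat q$.
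\begin{enumerate}
\item[(a)] \emph{Variational gap.} $\;N^{-1/2}\,\KL(\hat q\,\|\,\pi_N)\to\tr G^{1/2}$.
\item[(b)] \emph{First layer.} $\;N^{-1/2}\cK(\hat q)\to\frac12\tr G^{1/2}$ and $\big|N^{-1/2}\,\bar W^\top\bar W-UG^{1/2}U^\top\big|\to0$.
\item[(c)] \emph{Fluctuations.} Under $\hat q$, the $k\times k$ matrix $\Gamma=N^{-1/4}G^{-1/2}M^\top\Xi$ converges in law to a matrix with independent $\mathcal N(0,G^{-1/2})$ columns. For $w\sim\hat q$ and a new observation $(X,Y)$ with $X=UZ$,
\[
N^{1/4}\log\frac{p_w(Y\mid X)}{f^*(Y\mid X)}-\dot\ell(Z,Y)^\top\Gamma Z\to0 .
\]
\item[(d)] \emph{Reported uncertainty.} In $L^1$ of the law of $Z$,
\[
\sqrt N\;\E_{\hat q}\KL\big(f^*(\cdot\mid Uz)\,\|\,p_w(\cdot\mid Uz)\big)\to\tfrac12|z|^2\tr\{I(z)G^{-1/2}\},
\]
whereas $\sqrt N\,r(p_{\hat q})\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$. Let $q$ be the distribution of Lemma~\ref{lem:trial}(iii) with $\epsilon=N^{-1/4}$ and $Q^2=G^{1/2}+\eta I_k$. The function $o^*$ is Lipschitz, with Jacobian $\partial o^*$ almost everywhere. By dominated convergence and $\cE_N=o(\sqrt N)$,
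\[
\E\Big|N^{1/4}\{\bar g_w(X)-o^*(Z)\}-|Z|\,\partial o^*(Z)\,Q^{-1}\xi\Big|^2\to0 .
\]
In particular $\sqrt N|\bar g_w-o^*|^2$ is uniformly integrable. Since $|\bar g_w-o^*|$ is bounded and tends to zero in probability, the cubic term in \eqref{eq:quad} is negligible, and
\[
\sqrt N\,R(q)\to\tfrac12\tr(GQ^{-2})\le\tfrac12\tr G^{1/2}.
\]
Thus $\E F(q)\le\sqrt N\{\tr G^{1/2}+k\eta/2+o(1)\}$. By \eqref{eq:lip}, the variance of $F(q)$ is at most $CN\,\E|\bar g_w-o^*|^2=O(\sqrt N)$. Since $F(\hat q)\le F(q)$ and $\eta$ is arbitrary,
\begin{equation}\label{eq:Fup}
N^{-1/2}F(\hat q)\le\tr G^{1/2}+o_P(1).
\end{equation}
By Lemma~\ref{lem:energy}, the same bound holds for $N^{-1/2}\{NR(\hat q)+\cK(\hat q)\}$. Every subsequence therefore has a further subsequence along which $\hat q$ almost surely satisfies the hypothesis of Lemma~\ref{lem:rigid}. This proves (b)--(d).

By (b) and (d), $N^{-1/2}\{NR(\hat q)+\cK(\hat q)\}\to\tr G^{1/2}$. Lemma~\ref{lem:energy} then shows that \eqref{eq:Fup} is an equality. Finally, $F(\pi_N)+\zeta$ is nonnegative, and its mean is at most $C\cE_N$ by the proof of Theorem~\ref{thm:upper}. So $F(\pi_N)=o_P(\sqrt N)$, and \eqref{eq:gap} gives (a).
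\end{proof}

The distributions in Theorem~\ref{thm:lower} change with $N$. The next result keeps the law of $(Z,Y)$ fixed.

\begin{theorem}\label{thm:kink}
(Over-smoothing of one ReLU unit) Let $Z$ be uniform on the unit ball and $Y\mid Z\sim\mathcal N((Z_1-\frac12)_+,\sigma^2)$, with $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and $\kappa=o(N^{-1/2})$. Take any fixed $m\ge2k$ and $L\ge4$ in (A3), and the Gaussian product family. The MDN and the exact posterior predictive have expected risk $O(N^{-1}\log^2N)$. For every $\epsilon>0$,
\[
\mathbb P\big\{r(p_{\hat q})\ge N^{-3/4-\epsilon}\big\}\to1 .
\]
\end{theorem}

\begin{proof}
Constants here may depend on $m$, $L$ and $\epsilon$, and we take $\epsilon<1$. Since $t_+=\{\rho(t)+\nu\rho(-t)\}/(1-\nu^2)$, we have $\delta_N=0$. Theorem~\ref{thm:upper} gives the first claim, and (A5) holds with $s=1$.

By Theorem~\ref{thm:limit}(b) and Lemma~\ref{lem:noise}, with probability tending to one $|M|\le CN^{1/4}$ and the rows of $\Xi$ have covariances $\Sigma_i$ between $I_k/2$ and $2I_k$. The density $\varphi_z$ of $WUz$ is the product of the $m$ densities $\mathcal N((Mz)_i,z^\top\Sigma_iz)$. For $\frac14\le|z|\le1$, its $j$th derivative in $z_1$ is $\varphi_z$ times a polynomial in the standardized coordinates, of degree at most $2j$ and with coefficients $O(N^{j/4})$. The function $\Psi(z)=p_{\hat q}(Y>0\mid Uz)$ is the integral against $\varphi_z$ of a function with values in $[0,1]$ that does not depend on $z$. Hence $|\partial_1^j\Psi|\le C_jN^{j/4}$.

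Put $h=N^{-1/4-\epsilon/4}$ and $j=\lceil4/\epsilon\rceil$. Fix $(z_2,\dots,z_k)$ of norm at most $\frac12$. On $|z_1-\frac12|\le h$, Taylor's theorem puts $\Psi$ within $C/N$ of a polynomial of degree less than $j$. The true probability is $\frac12+(z_1-\frac12)_+/(\sigma\sqrt{2\pi})+O(h^3)$. By scaling, the squared distance in $L^2[-h,h]$ from $t_+$ to such polynomials is $c_jh^3$ with $c_j>0$. Integrating over $z_2,\dots,z_k$ and applying Pinsker's inequality gives $r(p_{\hat q})\ge ch^3$, which exceeds $N^{-3/4-\epsilon}$ for large $N$.
\end{proof}

We close the section with four remarks.

(i) The architecture of Lemma~\ref{lem:approx} has $\log v\le C\log^2N$. It therefore meets the condition of Theorem~\ref{thm:lower}(a) whenever $D\ge N^{k/(2s+k)}$, and otherwise the minimax term dominates. So the upper and lower bounds match up to logarithms. Mean-field inference loses a power of $N$ exactly when $s>k/2$ and $d$ exceeds $N^{k/(2s+k)}$ by a power of $N$. This is the range in which the ordering of rates proposed by \citet{ghosh} holds.

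(ii) To first order, Theorem~\ref{thm:limit}(c) says that a sampled network is the true model evaluated at $z+N^{-1/4}\Gamma z$. The Gaussian limit is a conclusion, since (A4) allows factors of any shape.

(iii) The limit in Theorem~\ref{thm:limit}(d) depends on the design only through the single matrix $G$. It is large where the conditional law changes quickly, however many observations lie nearby. If $G\ne0$, the spread of the sampled networks also exceeds both the error of their average and the spread of the exact posterior by unbounded factors. In this regime it should not be read as epistemic uncertainty.

(iv) For Gaussian regression with mean $\mu$, we have $G=\sigma^{-2}\E[|Z|^2\nabla\mu\nabla\mu^\top]$. Theorem~\ref{thm:limit}(b) then has the form of the relation between weight matrices and average gradient outer products that \citet{radha} observed in trained networks.

\section{Discussion}\label{discuss}

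Redundant inputs cost nothing under maximum likelihood or exact Bayesian inference, because both are invariant under rotations of the input. A product approximation is not invariant. Its first layer becomes a noisy channel whose signal power is charged to the KL term, and Theorem~\ref{thm:limit} describes the optimal use of that channel. In the settings above, further depth, a mixture output, non-Gaussian factors, and correlations among later layers all leave the cost in place. Two changes remove it: allowing correlations among the incoming weights of each first-layer neuron, as in Lemma~\ref{lem:trial}(i), or first expressing the inputs in a basis of their span.

The results concern global maximizers of the ELBO, Gaussian priors, a dense first layer, and inputs lying exactly in a subspace. They do not explain failures with few inputs, such as the one-dimensional simulations of \citet{ghosh}. Natural next problems are inputs with a decaying spectrum, convolutional first layers, the limit law at $d\asymp\sqrt N$, and a version of Theorem~\ref{thm:lower}(b) for mixture outputs.

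\section{Appendix: Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:approx} (Approximation)}\label{pf:approx}

Theorem~1 of \citet{kong} states the following. For each $s>0$, $\nu\in[0,1)$ and H\"older radius, there are constants $C_1,\dots,C_4$ such that, for all large integers $J$, every function in the H\"older ball on $[-1,1]^k$ is uniformly within $C_1J^{-2s}$ of a network with activation $\rho$, $\lceil C_2\log_2J\rceil$ hidden layers, width $\lceil C_3J^k\rceil$, and parameters bounded by $C_4$. Run $3K$ such networks in parallel, with $J=\lceil N^{1/(4s+2k)}\rceil$. \qed

\subsection{Proof of Lemma~\ref{lem:energy} (Free energy controls risk and complexity)}\label{pf:energy}

(i) \emph{A countable family.} We use the exponential-moment method of \citet{tzhang}. Let $p$ be a conditional density with values in $\{p_o:o\in\cO\}$. Put $\ell=\log(f^*/p)(Y\mid X)$ and $\chi(t)=e^{-t}-1+t$, so that $\E\ell=\E\chi(\ell)=r(p)$. For $0<\lambda\le1$,
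\[
\chi(\lambda t)\le\lambda^2(1+t_+)\chi(t).
\]
For $t<0$ this follows from the power series. For $t\ge0$ it follows from $t^2/(2+t)\le\chi(t)\le t^2/2$. Since $\ell\le C(1+Y^2)$ and $Y$ has Gaussian tails, splitting at $\ell=C\log N$ gives
\[
\E e^{-\lambda\ell}=1-\lambda r(p)+\E\chi(\lambda\ell)\le1-\lambda r(p)+\lambda^2\{Cr(p)\log N+1/N\}.
\]
With $\lambda=\eta/(C\log N)$, the variable $T_p=\exp[\lambda\{(1-\eta)Nr(p)-\cL_N(p)\}]$ thus has mean at most $e$. Given countably many $p$ with weights $\varpi_p$ summing to at most one, set $\zeta_0=\log(1+\sum_p\varpi_pT_p)$. Then $\E\zeta_0\le2$, and every member of the family satisfies
\begin{equation}\label{eq:union}
\cL_N(p)\ge(1-\eta)Nr(p)-C_\eta(\log N)\{\log(1/\varpi_p)+\zeta_0\}.
\end{equation}
By \eqref{eq:lip}, changing the outputs uniformly by $O(1/N)$ changes $\cL_N$ and $Nr$ by at most $CN^{-1}\sum_i(1+Y_i^2)$, which has bounded mean. If $X$ takes two values, apply \eqref{eq:union} to a $1/N$-net of $\cO^2$ with equal weights and integrate over $q$. This proves the last assertion.

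(ii) \emph{Networks.} On the range of $U$, the network depends only on $\mathsf w=(WU,\theta)$, which has $P\le Cm^2L$ coordinates. If the entries of $\mathsf w$ and $\mathsf w'$ are bounded by $\varrho\ge1$, changing one layer at a time gives, for $|z|\le1$,
\begin{equation}\label{eq:netlip}
|g_w(Uz)-g_{w'}(Uz)|_\infty\le(L+1)\{(m+1)\varrho\}^{L+1}\,|\mathsf w-\mathsf w'|_\infty .
\end{equation}
For each $j\ge1$, the networks with $|\mathsf w|_\infty\le2^j$ therefore have a uniform $1/N$-net of log-cardinality at most $C(mL)^2(j+\log N)$. Spread weight $2^{-j}$ evenly over that net. By \eqref{eq:union}, for all $w$,
\[
\cL_N(p_w)\ge(1-\eta)Nr(p_w)-\zeta_1-a\log(2+|\mathsf w|),\qquad a=C_\eta(mL)^2\log N,
\]
where $\zeta_1\ge0$ and $\E\zeta_1\le C_\eta\cE_N$. This gives the first inequality.

(iii) \emph{Distributions.} Under $\pi$ the coordinates of $\mathsf w$ are independent centered Gaussians of variance at most $N$. The Donsker--Varadhan inequality gives $\E_q|\mathsf w|^2\le4N\{\cK(q)+P\}$. By Jensen's inequality, $\E_q\log(2+|\mathsf w|)\le C\log N+\log(1+\cK(q))$. Finally,
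\[
a\log(1+\cK(q))\le\eta\,\cK(q)+a\log(1+a/\eta),
\]
and the last term is at most $C_\eta\cE_N$ because $mL\le N$. Integrating the bound of (ii) and adding $\cK(q)$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:trial} (Trial distributions)}\label{pf:trial}

(i) \emph{The first layer.} Leave all but the first $k$ rows of $W$ at the prior. Make the first $k$ rows independent Gaussians with mean matrix $aQU^\top$. In the three cases, choose $a$ and the covariance of each row as follows:
\[
a=1,\ \ I_d-(1-\epsilon^2)UU^\top;\qquad a=1,\ \ \epsilon^2I_d;\qquad a=1/\epsilon,\ \ I_d .
\]
The KL divergences from the prior are at most $C\log N$, at most $Cd\log N$, and exactly $\tr(Q^2)/(2\epsilon^2)$. In every case the first $k$ coordinates of $WX$ are $t=a(QZ+\epsilon|Z|\xi)$, with $\xi$ standard normal and independent of $Z$.

(ii) \emph{A decoder $\theta_0$.} The first two hidden layers transmit $t$. For $\nu>0$, use $\rho(-\rho(t_j))=-\nu t_j$. For $\nu=0$, add the bias $b_0=a(\|Q\|_{\mathrm{op}}+1)$ and use $\rho(\rho(t_j+b_0))=t_j+b_0$. This identity holds unless some $\xi_j<-1/\epsilon$, an event of probability at most $C/N$.

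The vector $y=Q^{-1}t/a=Z+\epsilon|Z|Q^{-1}\xi$ is then an affine function of the second layer with bounded coefficients. The third layer computes $\rho(y_j\pm1)$. Since
\[
\rho(y_j+1)-\rho(y_j-1)=(1-\nu)(Z_j^\epsilon+1)+2\nu,
\]
$Z^\epsilon$ is an affine function of the third layer. Feed it to the approximating network of (A3), and set all unused coordinates of $\theta_0$ to zero. Off the exceptional event, the output is within $\delta_N$ of $o^*(Z^\epsilon)$. All coordinates of $\theta_0$ are bounded by $C$, except that $b_0\le C\sqrt N$.

(iii) \emph{Smoothing.} Let $\theta\sim\mathcal N(\theta_0,\tau^2I)$ independently of $W$, with $\tau=N^{-C'L}$. By \eqref{eq:netlip} and Gaussian moment bounds, the mean squared change in the output is at most $N^{CL}\tau^2$, which is at most $1/N$ for large $C'$. The KL cost of $\theta$ is at most $Cm^2L\cdot L\log N\le C\cE_N$; here $b_0^2$ is divided by the prior variance $N$. Projection onto the bounded box $\cO$ is a contraction, so the stated error bound follows.

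For $w_0$, take $a=1$, $Q=I_k$, $W$ equal to its mean, and $\theta=\theta_0$, and apply \eqref{eq:quad}. \qed

\subsection{Proof of Lemma~\ref{lem:noise} (A factorized first layer keeps its prior noise)}\label{pf:noise}

Let $k_{jl}$ be the KL divergence of the law of $W_{jl}-\bar W_{jl}$ from $\mathcal N(0,1)$. Then
\[
\cK(q)\ge\tfrac12|\bar W|^2+\sum_{j,l}k_{jl},
\]
which gives the first claim.

Write $\mathsf h$ for differential entropy. The inequality of \citet{zamir} states that if $V$ has independent coordinates with finite entropies, and $\tilde V$ has independent Gaussian coordinates with the same entropies, then $\mathsf h(U^\top V)\ge\mathsf h(U^\top\tilde V)$. Let $\Sigma$ be the diagonal covariance of $\tilde V$, and let $(e_i)$ be an orthonormal eigenbasis of $U^\top\Sigma U$. By concavity of the logarithm,
\[
\log\det(U^\top\Sigma U)=\sum_i\log\sum_l(Ue_i)_l^2\,\Sigma_{ll}\ge\sum_l|U_l|^2\log\Sigma_{ll}.
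\]
Since $\sum_l|U_l|^2=k$, it follows that $\mathsf h(U^\top V)\ge\sum_l|U_l|^2\,\mathsf h(V_l)$.

Take $V$ to be the $j$th row of $W-\bar W$. Then also $\E|U^\top V|^2=\sum_l|U_l|^2\,\E V_l^2$, and hence
\[
\KL\big(\mathrm{law}(U^\top V)\,\|\,\mathcal N(0,I_k)\big)\le\sum_l|U_l|^2k_{jl}\le\kappa\sum_lk_{jl}.
\]
Sum over the independent rows. \qed

\subsection{Proof of Lemma~\ref{lem:rigid} (Rigidity of nearly optimal distributions)}\label{pf:rigid}

We regard the later layers as an estimator that sees $Z$ only through $WX$. The integration by parts is that of the van Trees inequality \citep{gill}. The equality case follows the classical principle that efficient estimators are asymptotically linear in the score \citep{hajek}.

Put $n=\sqrt N$ and $H_N=M^\top M/n$, which is bounded by Lemma~\ref{lem:noise}. It suffices to treat subsequences along which
\[
H_N\to H,\qquad nR(q_N)\to R_\infty,\qquad \cK(q_N)/n\to\cK_\infty .
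\]
Then $R_\infty+\cK_\infty\le\tr G^{1/2}$ and $\cK_\infty\ge\frac12\tr H$.

Let $(Z,Y)$ follow the true law, independently of $w\sim q_N$, and set
\[
\Delta=\sqrt n\,\log\frac{p_w(Y\mid UZ)}{f^*(Y\mid UZ)},\qquad
V_N=n\big(e^{\Delta/\sqrt n}-1-\Delta/\sqrt n\big).
\]
Then $V_N\ge0$ and $\E V_N=nR(q_N)$. The variable $\Delta$ is a function of $(Z,Y,MZ+\Xi Z,\theta)$. Let $\tilde\E$ denote expectation when $\Xi$ is replaced by an independent standard Gaussian matrix. By Lemma~\ref{lem:noise} and (A5), the two joint laws differ by $o(1)$ in total variation.

(i) \emph{Truncation.} For $T>0$ let $\psi$ be smooth and odd, equal to the identity on $[-T,T]$, with $0\le\psi'\le1$ and $|\psi|\le2T$. The function $e^t-1-t$ increases with $|t|$ on each half-line. Thus $V_N\ge(\frac12-o(1))\psi(\Delta)^2$, uniformly. Under either law,
\begin{equation}\label{eq:trunc}
\limsup\E\,\psi(\Delta)^2\le2R_\infty,\qquad \limsup\mathbb P(|\Delta|>T)\le2R_\infty/T^2 .
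\end{equation}

(ii) \emph{Integration by parts.} For an $\R^k$-valued function $u(z,y)$ with $\|u\|_*^2:=\E[|u|^2/|Z|^2]<\infty$, define
\[
\xi=\frac{\Xi Z}{|Z|},\qquad S_u=\frac{\xi^\top Mu(Z,Y)}{\sqrt n\,|Z|}.
\]
Under $\tilde\E$, the vector $\xi$ is $\mathcal N(0,I_m)$ and independent of $(Z,Y)$, so $\tilde\E S_u^2=\E[u^\top H_Nu/|Z|^2]$. Given $Z=z$, the vector $t=Mz+\Xi z$ has density $\varphi_z=\mathcal N(Mz,|z|^2I_m)$, and
\[
\nabla_z\log\varphi_z(t)=\frac{M^\top\xi}{|z|}+(|\xi|^2-m)\frac z{|z|^2}.
\]
Let $p(z,y)$ be the joint density of $(Z,Y)$. Suppose first that $u=a/p$, where $a$ is smooth with compact support in $(\Omega\setminus\{0\})\times\R$. For fixed $(y,t,\theta)$, the output of the network does not depend on $z$. So $\Delta$ is Lipschitz in $z$ with gradient $-\sqrt n\,\dot\ell$, and
\[
\int\psi(\Delta)\,\mathrm{div}_z(a\varphi_z)\,dz=\sqrt n\int\psi'(\Delta)\,(\dot\ell\cdot a)\,\varphi_z\,dz .
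\]
Integrating over $y$, $t$ and $\theta$ gives
\[
\tilde\E\Big[\psi(\Delta)\Big\{\frac{\mathrm{div}_za}{p}+\sqrt n\,S_u+(|\xi|^2-m)\frac{u\cdot Z}{|Z|^2}\Big\}\Big]=\sqrt n\;\tilde\E\big[\psi'(\Delta)\,\dot\ell\cdot u\big].
\]
The first and third terms on the left are $O(\sqrt m)$, and $m=o(n)$ by (A5). Hence
\begin{equation}\label{eq:ibp}
\tilde\E[\psi(\Delta)S_u]-\tilde\E[\psi'(\Delta)\,\dot\ell\cdot u]\to0 .
\end{equation}
Both terms are linear in $u$ and bounded by $C_T\|u\|_*$, uniformly in $N$. The functions $a/p$ are dense for $\|\cdot\|_*$, since $p$ is continuous and positive on $\Omega\times\R$. So \eqref{eq:ibp} holds whenever $\|u\|_*<\infty$.

The score $\dot\ell$ has a finite fourth moment by \eqref{eq:lip}. By H\"older's inequality and \eqref{eq:trunc}, replacing $\psi'(\Delta)$ by $1$ in \eqref{eq:ibp} costs at most $C\|u\|_*T^{-1/2}+o(1)$. Expanding a square now gives
\begin{equation}\label{eq:square}
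\limsup\tilde\E\{\psi(\Delta)-S_u\}^2\le2R_\infty-J(u)+C\|u\|_*T^{-1/2},
\end{equation}
where
\[
J(u)=2\,\E[\dot\ell\cdot u]-\E\big[u^\top Hu/|Z|^2\big].
\]
Letting $T\to\infty$ shows that $2R_\infty\ge J(u)$ for every $u$.

(iii) \emph{The equality case.} Let $\Pi$ be the orthogonal projection onto the range of $G$, and let $u_0=|z|^2G^{-1/2}\dot\ell$. Then $\|u_0\|_*^2=\tr\Pi$ and $J(u_0)=2\tr G^{1/2}-\tr(H\Pi)$. Therefore
\[
0\ge R_\infty+\cK_\infty-\tr G^{1/2}
=\big\{R_\infty-\tfrac12J(u_0)\big\}+\big\{\cK_\infty-\tfrac12\tr H\big\}+\tfrac12\tr\{H(I_k-\Pi)\}.
\]
All three terms on the right are nonnegative, so all vanish. The third gives $H=H\Pi$. The first shows that $u_0$ maximizes $J$, and the first-order condition is $HG^{-1/2}\dot\ell=\dot\ell$ almost surely. Multiplying by $|Z|^2\dot\ell^\top$ and taking expectations gives $HG^{1/2}=G$. We conclude that
\[
H=G^{1/2},\qquad R_\infty=\cK_\infty=\tfrac12\tr G^{1/2}.
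\]
Moreover, $|\bar W-MU^\top|^2=|\bar W|^2-|M|^2\le2\cK(q_N)-n\tr H_N=o(n)$. This proves (b).

Take $u=u_0$ in \eqref{eq:square} and let $T\to\infty$, using \eqref{eq:trunc}. This shows that $\Delta-S_{u_0}\to0$ in probability, under either law. We have $S_{u_0}=\dot\ell^\top\Gamma Z$. Under the Gaussian law, the columns of $\Gamma$ are independent centered normals with covariance $G^{-1/2}H_NG^{-1/2}\to G^{-1/2}$. This proves (c).

(iv) \emph{Moments.} Let $\Gamma_\infty$ have the limiting law of $\Gamma$, independently of $(Z,Y)$, and put $S_\infty=\dot\ell^\top\Gamma_\infty Z$. By (c), $V_N\to S_\infty^2/2$ in law. Also $\E V_N\to\frac12\tr G^{1/2}=\E S_\infty^2/2$, so $(V_N)$ is uniformly integrable. So is $\Delta'=\sqrt n(e^{\Delta/\sqrt n}-1)$, because $|\Delta'|\le C(1+V_N)$.

For bounded Lipschitz $b$, (c) gives $\E[b(\Delta)\mid Z,Y]\to\E[b(S_\infty)\mid Z,Y]$ in $L^1$. Since $V_N=\Delta^2/2+o_P(1)$ and $\Delta'=\Delta+o_P(1)$, truncation and uniform integrability yield the $L^1$ limits
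\[
\E[V_N\mid Z,Y]\to\tfrac12|Z|^2\,\dot\ell^\top G^{-1/2}\dot\ell,\qquad \E[\Delta'\mid Z,Y]\to0 .
\]
Averaging the first limit over $Y$ proves the first statement of (d).

Finally, put $\varrho_N=(p_{q_N}/f^*)(Y\mid UZ)$. The second limit says that $\sqrt n(\varrho_N-1)\to0$, so $n(\varrho_N-1-\log\varrho_N)\to0$ in probability. By convexity, this nonnegative variable is at most $\E[V_N\mid Z,Y]$, which is uniformly integrable. Its mean, $n\,r(p_{q_N})$, therefore tends to zero. \qed

\begin{thebibliography}{99}
\bibitem[Bai et al.(2020)]{bai} Bai, J., Song, Q., \& Cheng, G. (2020). Efficient variational inference for sparse deep learning with theoretical guarantee. \emph{NeurIPS}.
\bibitem[Bishop(1994)]{bishop94} Bishop, C. M. (1994). \emph{Mixture density networks}. Technical report, Aston University.
\bibitem[Bishop(1995)]{bishop95} Bishop, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation}, 7, 108--116.
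\bibitem[Blundell et al.(2015)]{blundell} Blundell, C., Cornebise, J., Kavukcuoglu, K., \& Wierstra, D. (2015). Weight uncertainty in neural networks. \emph{ICML}.
\bibitem[Castillo and Egels(2024)]{castillo} Castillo, I., \& Egels, P. (2024). Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369.
\bibitem[Ch\'erief-Abdellatif(2020)]{cherief} Ch\'erief-Abdellatif, B.-E. (2020). Convergence rates of variational inference in sparse deep learning. \emph{ICML}.
\bibitem[Coker et al.(2022)]{coker} Coker, B., Bruinsma, W. P., Burt, D. R., Pan, W., \& Doshi-Velez, F. (2022). Wide mean-field Bayesian neural networks ignore the data. \emph{AISTATS}.
\bibitem[Farquhar et al.(2020)]{farquhar} Farquhar, S., Smith, L., \& Gal, Y. (2020). Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. \emph{NeurIPS}.
\bibitem[Foong et al.(2020)]{foong} Foong, A. Y. K., Burt, D. R., Li, Y., \& Turner, R. E. (2020). On the expressiveness of approximate inference in Bayesian neural networks. \emph{NeurIPS}.
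\bibitem[Ghosh and Barnett(2025)]{ghosh} Ghosh, R. P., \& Barnett, I. (2025). Bayesian neural networks vs.\ mixture density networks: Theoretical and empirical insights for uncertainty-aware nonlinear modeling. arXiv:2510.25001.
\bibitem[Gill and Levit(1995)]{gill} Gill, R. D., \& Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.
\bibitem[H\'ajek(1972)]{hajek} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proceedings of the Sixth Berkeley Symposium}, 1, 175--194.
\bibitem[Hinton and van Camp(1993)]{hinton} Hinton, G. E., \& van Camp, D. (1993). Keeping the neural networks simple by minimizing the description length of the weights. \emph{COLT}.
\bibitem[Kong and Kim(2024)]{kong} Kong, I., \& Kim, Y. (2024). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. arXiv:2403.14225.
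\bibitem[Odgers et al.(2026)]{odgers} Odgers, J., Riegler, B., Swaroop, S., \& Fortuin, V. (2026). Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745.
\bibitem[Ohn and Lin(2024)]{ohn} Ohn, I., \& Lin, L. (2024). Adaptive variational Bayes: Optimality, computation and applications. \emph{Annals of Statistics}, 52, 335--363.
\bibitem[Radhakrishnan et al.(2024)]{radha} Radhakrishnan, A., Beaglehole, D., Pandit, P., \& Belkin, M. (2024). Mechanism for feature learning in neural networks and backpropagation-free machine learning models. \emph{Science}, 383, 1461--1467.
\bibitem[Stone(1982)]{stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1040--1053.
\bibitem[Wang and Blei(2019)]{wang} Wang, Y., \& Blei, D. M. (2019). Frequentist consistency of variational Bayes. \emph{Journal of the American Statistical Association}, 114, 1147--1161.
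\bibitem[Zamir and Feder(1993)]{zamir} Zamir, R., \& Feder, M. (1993). A generalization of the entropy power inequality with applications. \emph{IEEE Transactions on Information Theory}, 39, 1723--1728.
\bibitem[Zhang and Randrianarisoa(2026)]{izhang} Zhang, I., \& Randrianarisoa, T. (2026). The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132.
\bibitem[Zhang(2006)]{tzhang} Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34, 2180--2210.
\end{thebibliography}

\end{document}
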